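\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\bias}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tf}{\tilde{\mathbf{f}}}
\newcommand{\tG}{\tilde{\mathbf{G}}}

\begin{document}
\title{A Short Proof of the Parametric Rate for Ensemble Divergence Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The EnDive estimator of Moon, Sricharan, Greenewald, and Hero combines kernel plug-in estimators at several bandwidths. It estimates a divergence functional with mean squared error $O(1/N)$ without locating the boundary of the support. A short proof of this rate is given. The truncated moments of the kernel are treated as free variables, so that one finite Taylor expansion covers the interior and the boundary together. Only two moments of the density estimates are needed, and the rate is uniform over H\"older classes of smoothness $s\geq d$. The original boundary assumption is used in a form that is uniform in the polynomial degree. An example shows that the theorem is false if this uniformity is dropped. The assumption is verified for cubes and for smooth domains. The argument also gives the parametric rate of the modified estimator when $s>d/2$, for every smooth Lipschitz integrand.
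\end{abstract}

\section{Introduction}

Information divergences measure how far apart two probability distributions are. They determine error exponents in hypothesis testing~\cite{cover} and bound the Bayes error in classification~\cite{berisha}. In such applications the distributions are usually unknown, and the divergence must be estimated from $N$ independent and identically distributed (i.i.d.) samples of each.

When the $d$-dimensional densities jump to zero at the edge of an unknown support, a kernel density estimator (KDE) is badly biased near that edge. Moon et al.~\cite{moon} proposed to cancel the resulting bias of the plug-in divergence estimator by a weighted sum over bandwidths. Their main result is that this estimator, EnDive, has the parametric mean squared error (MSE) rate $O(1/N)$, uniformly over sufficiently smooth densities~\cite[Sec.~III-B and Thm.~6]{moon}. The proof uses an infinite Taylor series, separate lemmas for interior and boundary points, formulas for all central moments of the KDEs, and a compactness argument for the class of densities. Our contributions are the following.
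\begin{enumerate}
\item We prove the uniform rate (Theorem~\ref{thm:main}) without any of these four ingredients. The entire proof consists of Appendices~\ref{app:bias} and~\ref{app:var} and the short argument after the theorem.
\item We correct the boundary assumption. In~\cite{moon} an expansion is assumed separately for each power $t$ of a boundary integral, and the expansions are then summed over all $t$. We assume the uniformity that allows the passage from polynomials to smooth functions. This is stronger than the printed assumption, but under the printed assumption the theorem is false (Theorem~\ref{thm:counter}). Our version holds in the one case verified in~\cite{moon} and in many others (Theorem~\ref{thm:boundary}).
\item We obtain the parametric rate for the modified estimator of~\cite{moon}, which needs only half as much smoothness, without the condition imposed there on the form of the functional (Theorem~\ref{thm:mod}).
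\end{enumerate}

\subsection{Related Work}

Rates for divergence estimators are usually stated over H\"older classes. We use the following form, which permits the Taylor expansions across the boundary that are also made in~\cite{moon}.

\begin{definition}[H\"older Class]
For $\sigma>0$, the space $C^\sigma$ consists of the functions on $\R^d$ with bounded continuous derivatives up to order $\lfloor\sigma\rfloor$ whose highest derivatives, if $\sigma$ is not an integer, are H\"older continuous with exponent $\sigma-\lfloor\sigma\rfloor$. The norm is the largest of these bounds and H\"older constants. For a compact set $\cS\subset\R^d$, the class $\Sigma(s,H)$ consists of the densities that vanish off $\cS$ and agree on $\cS$ with a function of $C^s$ norm at most $H$.
\end{definition}

Singh and P\'oczos~\cite{singh} reach the parametric rate for $s\geq d$ with a reflected KDE. Krishnamurthy et al.~\cite{krish} and Kandasamy et al.~\cite{kanda} need less smoothness because they correct the plug-in estimator by von Mises expansions. These constructions use knowledge of the support. Berrett and Samworth~\cite{berrett} prove efficiency of weighted nearest neighbor estimators. Holzmann and Meister~\cite{holzmann} allow an unknown boundary and obtain the parametric rate for functionals of a density ratio of smoothness above $d/2$. All of these results concern estimators other than EnDive.

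Optimally weighted ensembles were introduced for entropy by Sricharan et al.~\cite{sricharan} and applied to $f$-divergences by Moon and Hero~\cite{moonhero}. The cancellation is a form of Richardson extrapolation, or of the generalized jackknife~\cite{schucany}; see also Delattre and Fournier~\cite{delattre}. Later papers on mutual information~\cite{moonMI} and nearest neighbor ensembles~\cite{moonknn} adapt the proof in~\cite{moon}. We know of no essentially different proof for EnDive.

We keep two ideas from~\cite{moon}: splitting the bias at the mean of the KDE, and bounding the variance by the Efron--Stein inequality. Linearization with a quadratic remainder is standard~\cite{krish,kanda}. So is rescaling a boundary layer by the bandwidth, which appears for example in Delyon and Portier~\cite{delyon} and Brosse and Dalalyan~\cite{brosse}.

\subsection{Organization and Notation}

Section~\ref{sec:weak} states the bias and variance of the plug-in estimator, and Section~\ref{sec:ensemble} deduces the rate for EnDive. The remaining proofs are in the appendices. Random quantities are written in bold, and $\bias$ and $\var$ denote bias and variance. Multi-indices are written $\alpha,\beta$. Result numbers from~\cite{moon} refer to its arXiv version.

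\section{The Weak Estimator}\label{sec:weak}

The quantity to be estimated is
\[
G(f_1,f_2)=\int_\cS g\big(f_1(x),f_2(x)\big)f_2(x)\,dx .
\]

\subsection{The Plug-in Estimator}

Let $\bY_1,\dots,\bY_N\sim f_1$ and $\bX_1,\dots,\bX_N\sim f_2$ be independent, with $N\geq2$. For a kernel $K$ and a bandwidth $h$, put $K_h(u)=h^{-d}K(u/h)$ and
\[
\tf_{1,h}(\bX_j)=\frac1N\sum_{i=1}^NK_h(\bY_i-\bX_j),\qquad
\tf_{2,h}(\bX_j)=\frac1{N-1}\sum_{i\neq j}K_h(\bX_i-\bX_j).
\]
Write $f=(f_1,f_2)$ and $\tf_h=(\tf_{1,h},\tf_{2,h})$. The plug-in estimator is
\[
\tG_h=\frac1N\sum_{j=1}^Ng\big(\tf_h(\bX_j)\big).
\]
Throughout, $0<h\leq h_0$ for an arbitrary fixed $h_0$.

\subsection{Convergence Rates}

The support enters the analysis through the truncated kernel moments
\[
M_\alpha(x,h)=\int_{u:\,x+hu\in\cS}K(u)u^\alpha\,du .
\]
For an integer $0\leq q<s$, let $\cF_q$ be the space of functions $\Phi(x,m)$ that are $C^{s-q}$ in $x\in\R^d$ and smooth in $m=(m_\alpha)_{|\alpha|\leq q}$. Precisely, $\cF_q$ is the Fr\'echet space given by the seminorms
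\[
\sup_{|\beta|\leq n,\ |m|\leq n}\|\partial_m^\beta\Phi(\cdot,m)\|_{C^{s-q}},\qquad n=1,2,\dots.
\]
For $\Phi\in\cF_q$ put $T_h\Phi=\int_\cS\Phi(x,M(x,h))\,dx$. Our assumptions are:
\begin{itemize}
\item $(\cB.0)$: $K$ is bounded, has integral one, and has bounded support. After rescaling $h$, we take the support to lie in $[-1,1]^d$.
\item $(\cB.1)$: $f_1,f_2\in\Sigma(s,H)$.
\item $(\cB.2)$: $g$ is infinitely differentiable on $\R^2$, and $|g(y)-g(z)|\leq C_g\|y-z\|_1$.
\item $(\cB.3)$: For each integer $0\leq q<s$ and each $\Phi\in\cF_q$, there are numbers $e_j(\Phi)$ such that, as $h\to0$,
\begin{equation}\label{eq:boundary}
T_h\Phi=\sum_{0\leq j<s-q}e_j(\Phi)h^j+O(h^{s-q}).
\end{equation}
\end{itemize}

The kernel need not be symmetric or a product, and the densities need not be bounded below. The Lipschitz condition is also used in~\cite[Thm.~3 and App.~G]{moon}. To meet it for the Kullback--Leibler (KL) and R\'enyi divergences when $0<\epsilon_0\leq f_i\leq\epsilon_\infty$ on $\cS$, multiply $g$ by a smooth cutoff that has compact support in $(0,\infty)^2$ and equals one on $[\epsilon_0,\epsilon_\infty]^2$. This does not change $G$.

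Assumption $\cB.3$ replaces the boundary assumption $\cA.5$ of~\cite{moon}. To compare them we may take $s$ to be an integer, since $s\geq d$ implies $\lfloor s\rfloor\geq d$. Then $\cA.5$ asks for a polynomial expansion, with remainder $o(h^{s-q})$, of
\begin{equation}\label{eq:A5}
\int_\cS\Big(\int_{u:\,x+hu\notin\cS}K(u)\sum_{|\alpha|\leq q}c_\alpha(x)u^\alpha\,du\Big)^t dx,
\qquad q\leq s,\quad c_\alpha\in C^{s-q},\quad t=1,2,\dots.
\end{equation}
By polarization, this gives (\ref{eq:boundary}) whenever $\Phi$ is a polynomial in $m$. Assumption $\cB.3$ is equivalent to this polynomial case with constants that stay bounded on bounded subsets of $\cF_q$, whatever the degree. One implication is Step~3 of Appendix~\ref{app:bias}. The other holds because polynomials are dense in $\cF_q$ and expansions with bounded constants pass to limits.

\begin{theorem}\label{thm:boundary}
Under $\cB.0$, assumption $\cB.3$ holds for every $s>0$ if (a) $\cS=[-1,1]^d$, or (b) $\cS$ is a compact domain with $C^\infty$ boundary and $K$ is $C^\infty$.
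\end{theorem}

The proof is in Appendix~\ref{app:boundary}. The case verified in~\cite{moon} is (a) with the uniform kernel. We now state the two properties of the plug-in estimator that the ensemble requires.

\begin{theorem}\label{thm:bias}
Under $\cB.0$--$\cB.3$ there are coefficients $c_j$, independent of $N$ and $h$, such that
\[
\bias\big[\tG_h\big]=\sum_{1\leq j<s}c_jh^j+O\Big(h^s+\frac1{Nh^d}\Big).
\]
The coefficients and the implied constant are bounded uniformly over $f_1,f_2\in\Sigma(s,H)$.
\end{theorem}

\begin{theorem}\label{thm:var}
Under $\cB.0$--$\cB.2$,
\[
\var\big[\tG_h\big]\leq\frac{10C_g^2(A^2+v)}{N},\qquad\text{where }A=H\|K\|_1,\quad v=\frac{H\|K\|_2^2}{(N-1)h^d}.
\]
\end{theorem}

Unlike the constant printed in~\cite[Thm.~3]{moon}, ours involves a bound on the densities. Some such dependence is necessary: for $g(y)=y_1$, dilating the data and $h$ by $\lambda$ multiplies $\tG_h$ by $\lambda^{-d}$.

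\subsection{Proof Sketches of Theorems~\ref{thm:bias} and~\ref{thm:var}}

Replacing each KDE by its mean changes the bias by $O(1/(Nh^d))$, because the linear term in the expansion of $g$ has mean zero. Up to $O(h^s)$, the mean of the KDE at $x$ is $\sum_\alpha h^{|\alpha|}M_\alpha(x,h)D^\alpha f(x)/\alpha!$. Near the boundary this is not close to $f(x)$, which is why expanding $g$ about $f(x)$ leads to an infinite series. We instead hold the moments $M_\alpha$ fixed and expand in the explicit powers of $h$. This expansion is centered at $M_0(x,h)f(x)$, is finite, and is valid at every point of $\cS$. Assumption $\cB.3$ then applies to each coefficient. For the variance, deleting one sample changes $\tG_h$ by $O(1/N)$ in $L^2$.

\section{Weighted Ensemble Estimation}\label{sec:ensemble}

Fix a set $\cL$ of $L\geq d$ distinct positive numbers, and put
\[
h(l)=lN^{-1/(2d)},\qquad \tG_w=\sum_{l\in\cL}w(l)\tG_{h(l)},\qquad\gamma_w(j)=\sum_{l\in\cL}w(l)l^j .
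\]

\subsection{Finding the Weights}

EnDive is the estimator $\tG_w$ whose weight vector solves the convex program of~\cite[Sec.~III-B]{moon}:
\begin{equation}\label{eq:program}
\begin{array}{rl}
\min_{w,\epsilon}&\epsilon\\
\text{subject to}&\gamma_w(0)=1,\quad\|w\|_2^2\leq\eta,\quad|\gamma_w(-d)|\leq\epsilon,\\
&|\gamma_w(j)|\,N^{\frac12-\frac j{2d}}\leq\epsilon,\quad j=1,\dots,d.
\end{array}
\end{equation}
The equations $\gamma_w(0)=1$, $\gamma_w(1)=\dots=\gamma_w(d-1)=0$ form a Vandermonde system, which is solvable because $L\geq d$. Let $w^\circ$ be the solution of least norm. We take $\eta\geq\|w^\circ\|_2^2$, as is implicit in~\cite{moon}. For smaller $\eta$, compactness shows that $\epsilon$ cannot remain bounded as $N\to\infty$.

\subsection{Uniform Convergence Rate of EnDive}

\begin{theorem}\label{thm:main}
Assume $\cB.0$--$\cB.3$, and let $w$ solve (\ref{eq:program}). There is a constant $C$ such that, for all $N\geq2$,
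\[
\sup_{f_1,f_2\in\Sigma(s,H)}\bE\Big[\big(\tG_w-G(f_1,f_2)\big)^2\Big]\leq CN^{-\min(1,\,s/d)}.
\]
In particular, the rate is parametric when $s\geq d$.
\end{theorem}

\begin{IEEEproof}
The vector $w^\circ$ is feasible in (\ref{eq:program}) for every $N$, with $\epsilon=\max_\pm|\gamma_{w^\circ}(\pm d)|$. Hence the optimal $\epsilon$ is bounded. Since $\gamma_w(0)=1$, $w$ is bounded, and $Nh(l)^d=l^d\sqrt N$, Theorem~\ref{thm:bias} gives
\[
\bias\big[\tG_w\big]=\sum_{1\leq j<s}c_j\gamma_w(j)N^{-j/(2d)}+O\big(N^{-s/(2d)}+N^{-1/2}\big).
\]
Each term of the sum is $O(N^{-1/2})$. For $j\leq d$ this follows from the constraints, and for $j>d$ from the boundedness of $w$. By the triangle inequality in $L^2$ and Theorem~\ref{thm:var}, the standard deviation of $\tG_w$ is at most $\sum_l|w(l)|\,\var[\tG_{h(l)}]^{1/2}=O(N^{-1/2})$. All constants are uniform over $\Sigma(s,H)$.
\end{IEEEproof}

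The proof applies to any weights that satisfy the constraints with bounded $\epsilon$ and $\eta$. These include the exact weights of~\cite[Thm.~4]{moon}. A modification for $s>d/2$ is given in Appendix~\ref{app:mod}.

\subsection{The Role of the Boundary Assumption}

The next result is not used in the proof above. It shows that assumption $\cA.5$ has to be strengthened.

\begin{theorem}\label{thm:counter}
Let $d=s=3$, and fix a solution $w_N$ of (\ref{eq:program}) for each $N$. There are a smooth nonnegative symmetric product kernel satisfying $\cB.0$, a compact set $\cS$ satisfying $\cA.5$, and a smooth $g$ with every derivative bounded, such that when $f_1=f_2$ is the uniform density on $\cS$,
\[
\limsup_{N\to\infty}\sqrt N\,\big|\bias\big[\tG_{w_N}\big]\big|=\infty .
\]
\end{theorem}

The set is a cube with small ripples accumulating at one edge. Each fixed power in (\ref{eq:A5}) barely detects the ripples, but a suitable smooth function does. The construction is in Appendix~\ref{app:counter}.

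\section{Conclusion}

We derived the uniform parametric rate of EnDive from finite Taylor expansions, the Banach--Steinhaus theorem, and the Efron--Stein inequality. We also showed that the original boundary assumption is insufficient, and verified a corrected one for cubes and smooth domains. We do not claim that $\cB.3$ is the weakest possible correction. The function $g$ in Theorem~\ref{thm:counter} is not analytic, so we leave open whether $\cA.5$ alone suffices for particular functionals such as the KL divergence. The central limit theorem in~\cite{moon} is a separate result and is not treated here.

\appendices

\section{Proof of Theorem~\ref{thm:boundary} (Boundary Conditions)}\label{app:boundary}

\subsection{The Cube}

Let $h\leq1$. Cut $[-1,1]$ into three intervals, each parametrized by $y\in[0,1]$:
\[
x=-1+hy,\qquad x=(1-h)(2y-1),\qquad x=1-hy .
\]
For $|u|\leq1$, the condition $x+hu\in[-1,1]$ reads $u\geq-y$ on the first interval, always holds on the second, and reads $u\leq y$ on the third. None of these conditions involves $h$. Cutting every coordinate in this way gives $3^d$ boxes $\kappa$, and
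\[
T_h\Phi=\sum_\kappa J_\kappa(h)\int_{[0,1]^d}\Phi\big(x_\kappa(y,h),M^\kappa(y)\big)\,dy .
\]
The Jacobian $J_\kappa$ is a polynomial, $x_\kappa$ is affine in $h$, and $M^\kappa$ is bounded and independent of $h$. Taylor's formula for $\Phi$ in $x$ gives (\ref{eq:boundary}).

\subsection{Smooth Domains}

By a partition of unity, we may assume that $\Phi$ vanishes for $x$ outside a small closed ball. If the ball lies in the interior of $\cS$, then $T_h\Phi$ is constant for small $h$. Otherwise we may rotate coordinates so that $\cS$ agrees near the ball with $\{x_d\geq\varphi(x')\}$, where $\varphi$ is smooth with compact support.

Write the height $x_d-\varphi(x')$ as $Rhy$ with $y\in[0,1]$, or as $Rh+y$ with $y\geq0$. For a large constant $R$, the moments are not truncated on the second piece. On the first piece they are integrals of fixed smooth functions of compact support over
\[
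u_d\geq-Ry+\frac{\varphi(x'+hu')-\varphi(x')}{h}=-Ry+\int_0^1u'\cdot\nabla\varphi(x'+thu')\,dt .
\]
Thus $x$, $M$, and the Jacobian are smooth in $(x',y,h)$ up to $h=0$, and $(x',y)$ may be restricted to a fixed compact set. Taylor's formula again gives (\ref{eq:boundary}).

\section{Proof of Theorem~\ref{thm:bias} (Bias)}\label{app:bias}

All constants below are uniform over $\Sigma(s,H)$. Since the densities are at most $H$, for $\mathbf Z$ drawn from either of them and any $x$,
\begin{equation}\label{eq:moments}
\bE|K_h(\mathbf Z-x)|\leq A,\qquad\bE K_h(\mathbf Z-x)^2\leq H\|K\|_2^2h^{-d}=(N-1)v .
\end{equation}

\emph{Step 1: Removing the randomness.} Given $\bX_j=x$, the vector $\tf_h(\bX_j)$ has mean
\[
\bar f_h(x)=\int_{u:\,x+hu\in\cS}K(u)f(x+hu)\,du\in[-A,A]^2,
\]
and each of its coordinates has variance at most $v$. For $z\in[-A,A]^2$ and all $y\in\R^2$,
\[
|g(y)-g(z)-\nabla g(z)\cdot(y-z)|\leq C|y-z|^2 .
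\]
This follows from Taylor's formula if $|y-z|\leq1$, and from the Lipschitz condition otherwise. Take $y=\tf_h(\bX_j)$ and $z=\bar f_h(\bX_j)$. The linear term has mean zero, so
\begin{equation}\label{eq:step1}
\bE\tG_h=\Psi(h)+O\Big(\frac1{Nh^d}\Big),\qquad\Psi(h)=\int_\cS g\big(\bar f_h(x)\big)f_2(x)\,dx .
\end{equation}

\emph{Step 2: Expanding with the moments held fixed.} Let $f$ now denote the $C^s$ extension, and define
\[
U(t,x,m)=g\Big(\sum_{|\alpha|<s}t^{|\alpha|}m_\alpha\frac{D^\alpha f(x)}{\alpha!}\Big)f_2(x),\qquad
\Phi_q(x,m)=\frac1{q!}\,\partial_t^qU(0,x,m).
\]
Taylor's formula for $f(x+hu)$ and the Lipschitz condition show that the integrand of $\Psi(h)$ is $U(h,x,M(x,h))+O(h^s)$. The moments are bounded, and each $t$-derivative of $U$ is bounded when $t$ and $m$ are. Taylor's formula in $t$ therefore gives
\begin{equation}\label{eq:step2}
\Psi(h)=\sum_{0\leq q<s}h^q\,T_h\Phi_q+O(h^s).
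\end{equation}
Terms with $|\alpha|>q$ do not affect the $q$th derivative at $t=0$. Hence $\Phi_q$ is a fixed smooth function of the $m_\alpha$ and $D^\alpha f(x)$ with $|\alpha|\leq q$. These derivatives of $f$ are bounded in $C^{s-q}$. By the chain rule, $\Phi_q$ stays in a bounded subset of $\cF_q$ as the densities vary.

\emph{Step 3: Applying the boundary assumption.} The constants in (\ref{eq:boundary}) are bounded on bounded subsets of $\cF_q$. To see this, we use the Banach--Steinhaus theorem~\cite[Thms.~2.4--2.8]{rudin}: on a Fr\'echet space, a pointwise bounded family of continuous linear functionals is uniformly bounded on bounded sets, and a pointwise limit of a sequence of them is continuous. Each $T_h$ is continuous and linear. By induction, so is each
\[
e_j=\lim_{h\to0}h^{-j}\Big(T_h-\sum_{i<j}e_ih^i\Big).
\]
The functionals $h^{q-s}(T_h-\sum_je_jh^j)$, $0<h\leq h_0$, are then continuous, and they are pointwise bounded by $\cB.3$. This proves the claim.

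Substituting (\ref{eq:boundary}) into (\ref{eq:step2}) now yields $\Psi(h)=\sum_{0\leq j<s}c_jh^j+O(h^s)$ with uniform constants. By Lebesgue's differentiation theorem, $\bar f_h\to f$ almost everywhere on $\cS$. Dominated convergence gives $c_0=G(f_1,f_2)$, and (\ref{eq:step1}) finishes the proof.

\section{Proof of Theorem~\ref{thm:var} (Variance)}\label{app:var}

We use the Efron--Stein inequality~\cite{efron} in the following form~\cite[Thm.~3.1]{blm}. Let $\mathbf W$ be a square integrable function of finitely many independent variables, and let $\mathbf W_i$ be any square integrable function of all but the $i$th. Then $\var[\mathbf W]\leq\sum_i\bE(\mathbf W-\mathbf W_i)^2$.

Subtracting a constant, assume $g(0,0)=0$. Take $\mathbf W=\tG_h$. For each sample, form $\mathbf W_i$ by deleting it from every sum in which it occurs, keeping the normalizing factors. Deleting $\bY_i$ changes $\tG_h$ by at most
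\[
\frac{C_g}N\cdot\frac1N\sum_j|K_h(\bY_i-\bX_j)|.
\]
Deleting $\bX_i$ removes the $i$th summand and alters the others, for a total change of at most
\[
\frac{C_g}N\Big(\frac1N\sum_j|K_h(\bY_j-\bX_i)|+\frac1{N-1}\sum_{j\neq i}|K_h(\bX_j-\bX_i)|+\frac1{N-1}\sum_{j\neq i}|K_h(\bX_i-\bX_j)|\Big).
\]
Given the deleted sample, each of these four averages has i.i.d.\ terms. By (\ref{eq:moments}), applied to $K$ or its reflection, its second moment is at most $A^2+v$. Therefore $\var[\tG_h]\leq N(1+3^2)(C_g/N)^2(A^2+v)$.

\section{Modified EnDive}\label{app:mod}

Smaller bandwidths reduce the smoothness required. The next theorem is stated in~\cite[App.~A]{moon} for functions $g$ whose derivatives have a product-of-powers form, and the general case is posed there as future work.

\begin{theorem}\label{thm:mod}
Let $d/2<s\leq d$ and $0<\delta\leq2s-d$, and let $p\geq(d+\delta)/(2\delta)$ be an integer. Assume $\cB.0$--$\cB.3$, with the vector $M$ extended by the truncated moments of $K^2,\dots,K^{2p}$. Put $h(l)=lN^{-1/(d+\delta)}$. If $L\geq p\lceil s\rceil$, there is a fixed $w$ for which $\tG_w$ has MSE $O(1/N)$ uniformly over $\Sigma(s,H)$.
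\end{theorem}

For a uniform kernel the extension of $M$ adds nothing. The proof of Theorem~\ref{thm:boundary} also applies to the extended vector without change.

\begin{IEEEproof}
Put $\tau=1/(Nh^d)$, which is bounded for these bandwidths. Condition on $\bX_j=x$, and let
\[
\mathbf e=\tf_h(\bX_j)-\bar f_h(x),\qquad\mu_{i,n}=\int_{u:\,x+hu\in\cS}K(u)^nf_i(x+hu)\,du .
\]
One summand of the $i$th KDE has $n$th moment $h^{-d(n-1)}\mu_{i,n}$. For $n\geq2$, its $n$th cumulant differs from this by $O(h^{-d(n-2)})$. So the $n$th cumulant of $\mathbf e_i$ is $\tau^{n-1}\mu_{i,n}+O(1/N)$.

The two coordinates of $\mathbf e$ are centered and independent. Expressing moments through cumulants shows that $\bE\mathbf e^\beta$ is, up to $O(1/N)$, a polynomial in $\tau$ and $\mu=(\mu_{i,n})$ that is divisible by $\tau^{\lceil|\beta|/2\rceil}$. As in Step~1, the Taylor polynomial of $g$ of degree $2p-1$ at $\bar f_h(x)=(\mu_{1,1},\mu_{2,1})$ has error $O(|\mathbf e|^{2p})$. Hence
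\[
\bE\, g\big(\bar f_h(x)+\mathbf e\big)=\sum_{0\leq k<p}\tau^kg_k(\mu)+O(\tau^p+1/N)
\]
for fixed smooth functions $g_k$, with $g_0(\mu)=g(\bar f_h(x))$. Steps~2 and~3 use $g$ only on a bounded set, so they apply to each $g_k(\mu)$ and give
\[
\bias\big[\tG_h\big]=\sum_{\substack{0\leq j<s,\ 0\leq k<p\\(j,k)\neq(0,0)}}c_{j,k}h^j\tau^k+O(h^s+\tau^p+1/N).
\]
At $h=h(l)$ the remainder is $O(N^{-1/2})$, and the $(j,k)$ term depends on $l$ through the factor $l^{j-kd}$. These exponents are distinct and nonzero because $j<d$. Generalized Vandermonde matrices with distinct positive nodes are invertible, so some $w$ has $\gamma_w(0)=1$ and cancels every term. Theorem~\ref{thm:var} bounds the variance as before.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:counter} (Counterexample)}\label{app:counter}

In this appendix $x,y,z$ are scalars. Let $k$ be an even $C^\infty$ probability density that is positive on $(-1,1)$ and zero elsewhere. Put $K(u)=k(u_1)k(u_2)k(u_3)$ and $a(\xi)=\int_{-\infty}^\xi k$. Fix a nondegenerate compact interval $J\subset(0,1)$ so short that the sets $lJ$, $l\in\cL$, are disjoint. A \emph{bump} is a function $\delta^2\psi(x/\delta)$ with $\psi$ smooth and supported in $J$. We will take
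\[
\cS=D\times[0,1],\qquad D=\{0\leq x\leq1,\ \varphi(x)\leq y\leq1\},
\]
where $\varphi$ is an infinite sum of bumps.

\subsection{The Effect of One Bump}

Let $M$ now denote the planar moments of $D$ for the kernel $k(u_1)k(u_2)$. For a smooth function $P$ of finitely many moments and $c\in C^j(\R^2\times[0,\frac12])$, put
\[
V_D(h)=\int_Dc(x,y,h)\,P\big(M(x,y,h)\big)\,dx\,dy .
\]
Each moment of $\cS$ is a planar moment times a moment in $z$. Cutting the $z$-interval in three, as in Appendix~\ref{app:boundary}, gives two reductions.
\begin{itemize}
\item If $\Phi$ is a monomial in moments of order at most $q$ with a $C^j$ coefficient, then $T_h\Phi=V_D(h)$. Here $P$ is a monomial in planar moments of order at most $q$, and $c\in C^j$ does not depend on $D$.
\item If $\Phi=\Gamma(m_0)$, then $T_h\Phi$ is the sum of two integrals $V_D(h)$. One has $c=1-2h$ and $P=\Gamma(m_0)$. The other has $c=2h$ and $P=\int_0^1\Gamma(a(\zeta)m_0)\,d\zeta$.
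\end{itemize}
The same substitution shows that $V_D\in C^j[0,\frac12]$ when $D$ is the unit square.

\begin{lemma}\label{lem:bump}
Let $D$ have finitely many bumps, and let $\Delta$ be the change in $V_D$ caused by adding $\delta^2\psi(x/\delta)$. Fix $P$, $\psi$, $R>0$, and $j\in\{1,2,3\}$. For small $\delta$ we have $\Delta\in C^j[0,\frac12]$, and the following hold uniformly over $\|c\|_{C^j}\leq1$.
\begin{enumerate}
\item[(i)] $|\Delta^{(i)}(h)|\leq C\delta^3h^{-i}$ for $i\leq j$, with $C$ independent of $R$.
\item[(ii)] As a function of $\rho$ in $C^j[0,R]$, $\Delta(\delta\rho)$ is $O(\delta^3)$ if $j\leq2$, and is $\delta^3c(0)\Lambda(\rho)+O(\delta^4)$ if $j=3$, where $\Lambda$ is smooth.
\end{enumerate}
If $P$ depends only on $m_0$, then $\Lambda(\rho)=-\int\psi(x)W_P(x/\rho)\,dx$ for $\rho>0$, where
\begin{equation}\label{eq:W}
W_P(\xi)=P\big(a(\xi)/2\big)+\int_0^\infty k(\xi-\zeta)\,\frac{P(a(\zeta))-P(a(\zeta)/2)}{a(\zeta)}\,d\zeta .
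\end{equation}
\end{lemma}

\begin{IEEEproof}
(i) Each $h^i\partial_h^iM_\alpha$ is the convolution of $1_D$ with a kernel whose $L^1$ norm does not depend on $h$. The bump changes $1_D$, and hence each such convolution, by $O(\delta^3)$ in $L^1$. Moreover, $h^i\partial_h^i[cP(M)]$ is bounded and is a uniformly Lipschitz function of finitely many of these convolutions. Integration gives (i).

(ii) Dilate the plane by $1/\delta$. On any fixed bounded region and for small $\delta$, the old and new domains become $Q_0$ and $Q_\delta$, where $Q_\lambda=\{x\geq0,\ y\geq\lambda\psi(x)\}$. Let $\chi$ be a smooth cutoff of compact support equal to one on $[-R-1,R+1]^2$. Outside this square the two integrands agree. Thus $\Delta(\delta\rho)=\delta^2(I_\delta c_\delta-I_0c_\delta)(\rho)$, where $c_\delta(x,y,\rho)=c(\delta x,\delta y,\delta\rho)$ and
\[
(I_\lambda b)(\rho)=\int_{Q_\lambda}\chi(x,y)\,b(x,y,\rho)\,P\big(M^{Q_\lambda}(x,y,\rho)\big)\,dx\,dy .
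\]
Write $x$ as $\rho\xi$ with $\xi\in[0,1]$, or as $\rho+\xi$ with $\xi\geq0$. Write $y-\lambda\psi(x)$ as $\rho\zeta$ with $\zeta\in[0,2]$, or as $2\rho+\zeta$ with $\zeta\geq0$. When $|\lambda\psi'|\leq1$, only the first alternative of each pair restricts $u$, and the restrictions are
\[
u_1\geq-\xi,\qquad u_2\geq-\zeta+\lambda\,\frac{\psi(x+\rho u_1)-\psi(x)}{\rho}.
\]
As in Appendix~\ref{app:boundary}, the coordinates, moments, and Jacobians are smooth in $(\xi,\zeta,\rho,\lambda)$ up to $\rho=0$. Hence $I_\lambda b$ is smooth in $(\rho,\lambda)$ for smooth $b$. Also, its $C^j[0,R]$ norm is at most a constant times the $C^j$ norm of $b$ on a fixed compact set.

On that set, $c_\delta=c(0)+O(\delta)$ in $C^j$. If $j=3$, then $c_\delta=c(0)+\delta b_1+O(\delta^2)$ in $C^3$, where $b_1$ is the linear part of $c$ at the origin. This proves (ii), with $\Lambda=\partial_\lambda I_\lambda1|_{\lambda=0}$.

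Finally, the derivative of $1_{Q_\lambda}$ at $\lambda=0$ is the measure $-\psi(x)\,dx$ on the line $y=0$, and $M_0=a(x/\rho)a(y/\rho)$ for $Q_0$. Differentiating the domain gives the first term of (\ref{eq:W}). Differentiating $M_0$ gives $\int_0^\infty\!\int_0^\infty k(\xi-\zeta)k(t)P'(a(\zeta)a(t))\,dt\,d\zeta$, which equals the second.
\end{IEEEproof}

\subsection{Choosing the Bumps and the Functional}

For $t\geq1$, let $\mathcal W_t$ be the family of functions $x\mapsto\partial_\rho^3[W_P(x/\rho)]$, $\rho>0$, with $P=m_0^t$. It is bounded in $C^\infty(J)$, because $W_P$ is smooth and is constant on $[2,\infty)$. Let $\mathcal W_0$ be the family $x\mapsto(k*b)(xl'/l)$ with $\|b\|_\infty\leq4$ and $l,l'\in\cL$. It is also bounded in $C^\infty(J)$.

Fix a nonzero smooth $\chi_0$ supported in $J$, and put $\psi_\nu(x)=\omega_\nu^\nu\chi_0(x)\cos(\omega_\nu x)$. Integrating by parts $\nu+1$ times, we can choose $\omega_\nu\geq\nu$ so large that
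\begin{equation}\label{eq:small}
\Big|\int\psi_\nu W\Big|\leq2^{-\nu}\qquad\text{for all }W\in\mathcal W_0\cup\dots\cup\mathcal W_\nu .
\end{equation}
The functions $\omega_\nu^{1-\nu}\chi_0(x)\cos(\omega_\nu x)$ form a bounded set in the Fr\'echet space of smooth functions supported in $J$, and their integrals against $\psi_\nu$ tend to infinity. By the Banach--Steinhaus theorem, that space contains a function $\theta$ with $|\theta|\leq1$ and $\sup_\nu|\int\psi_\nu\theta|=\infty$. Define a smooth $\Gamma$, supported in $(\frac14,\frac12)$, by $\Gamma(a(\xi)/2)=\theta(\xi)$ for $\xi\geq0$, and put
\[
E_N(D)=\sqrt N\sum_{l\in\cL}w_N(l)\,T_{h(l)}\big[\Gamma(m_0)\big].
\]

If $D$ has finitely many bumps, then $T_h[\Gamma(m_0)]$ is $C^3$ in $h$ and vanishes at $h=0$, since $\Gamma(1)=0$. So $E_N(D)$ is bounded in $N$, as in the proof of Theorem~\ref{thm:main}.

Some $l_*\in\cL$ has $|w_N(l_*)|\geq1/L$ for infinitely many $N$. For such $N$, add the bump with profile $\psi_\nu$ and $\delta=l_*N^{-1/6}$. By Lemma~\ref{lem:bump}(ii) at $\rho=l/l_*$, this changes $E_N$ by
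\[
-l_*^3\,w_N(l_*)\int\psi_\nu\theta+O(1)+o(1).
\]
Indeed, the first term of (\ref{eq:W}) contributes only for $l=l_*$, by the choice of $J$. The second contributes $O(1)$ uniformly in $\nu$, by (\ref{eq:small}). The term $o(1)$ tends to zero as $N\to\infty$ with $\nu$ fixed.

Start with the unit square $D_0$ and $N_0=1$. At step $n$, choose first $\nu\geq n$ and then a large $N_n>N_{n-1}$, and add the corresponding bump to obtain $D_n$. We can arrange that:
\begin{enumerate}
\item[(a)] $|E_{N_n}(D_n)|\geq n$;
\item[(b)] the new bump has supremum norm at most $2^{-n-1}$ and $L^1$ norm at most $2^{-n}N_{n-1}^{-1/2}$;
\item[(c)] $\|V_{D_n}-V_{D_{n-1}}\|_{C^{3-q}[0,1/2]}\leq2^{1-n}\|c\|_{C^{3-q}}$ for $q=0,1,2$, all $c$, and all monomials $P$ of degree at most $n$ in the moments of order at most $q$.
\end{enumerate}
For (c), use Lemma~\ref{lem:bump}(i) on $h\geq R\delta$ with $R$ large, and then part (ii) on $h\leq R\delta$ with $\delta$ small. On the latter interval, derivatives of order at most two are $O(\delta)$. The third derivative is needed only for $q=0$. It equals $c(0)\Lambda'''+O(\delta)$, and $|\Lambda'''|\leq2^{-n}$ by (\ref{eq:small}).

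\subsection{Passing to the Limit}

Let $D$ be the domain with all the bumps. It is compact by (b). The proof of Lemma~\ref{lem:bump}(i) shows that $V_D(h)$ is Lipschitz in $1_D\in L^1$, uniformly in $h$. Hence $V_{D_n}\to V_D$, and (a) and (b) give $|E_{N_n}(D)|\geq n-O(1)$.

By (c), $V_D\in C^{3-q}[0,\frac12]$ for every $c\in C^{3-q}$ and every monomial $P$ in the moments of order at most $q\leq2$. So each integral (\ref{eq:A5}) has a Taylor expansion with remainder $o(h^{3-q})$. It also tends to zero with $h$ by dominated convergence, which removes the constant term and covers $q=3$. Thus $\cS$ satisfies $\cA.5$.

Finally, let $|\cS|$ be the volume of $\cS$, and take $g(y_1,y_2)=\Gamma(|\cS|y_2)$. For uniform densities, $G=\Gamma(1)=0$ and $\Psi(h)=T_h[\Gamma(m_0)]/|\cS|$. Equation (\ref{eq:step1}) was proved without $\cB.3$, so
\[
\sqrt N\,\bias\big[\tG_{w_N}\big]=E_N(D)/|\cS|+O(1).
\]
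This is unbounded along the sequence $N_n$.

\begin{thebibliography}{99}

\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{berisha} V.~Berisha, A.~Wisler, A.~O. Hero III, and A.~Spanias, ``Empirically estimable classification bounds based on a nonparametric divergence measure,'' \emph{IEEE Trans. Signal Processing}, vol.~64, 2016.

\bibitem{moon} K.~R. Moon, K.~Sricharan, K.~Greenewald, and A.~O. Hero III, ``Ensemble estimation of information divergence,'' \emph{Entropy}, vol.~20, no.~8, 2018; arXiv:1601.06884.

\bibitem{singh} S.~Singh and B.~P\'oczos, ``Exponential concentration of a density functional estimator,'' in \emph{Advances in Neural Information Processing Systems}, 2014, pp.~3032--3040.

\bibitem{krish} A.~Krishnamurthy, K.~Kandasamy, B.~P\'oczos, and L.~Wasserman, ``Nonparametric estimation of R\'enyi divergence and friends,'' in \emph{International Conference on Machine Learning}, 2014, pp.~919--927.

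\bibitem{kanda} K.~Kandasamy, A.~Krishnamurthy, B.~P\'oczos, L.~Wasserman, and J.~Robins, ``Nonparametric von Mises estimators for entropies, divergences and mutual informations,'' in \emph{Advances in Neural Information Processing Systems}, 2015, pp.~397--405.

\bibitem{berrett} T.~B. Berrett and R.~J. Samworth, ``Efficient functional estimation and the super-oracle phenomenon,'' \emph{Annals of Statistics}, vol.~51, 2023; arXiv:1904.09347.

\bibitem{holzmann} H.~Holzmann and A.~Meister, ``Local polynomial density ratio estimation,'' arXiv:2609.38412, 2026.

\bibitem{sricharan} K.~Sricharan, D.~Wei, and A.~O. Hero III, ``Ensemble estimators for multivariate entropy estimation,'' \emph{IEEE Trans. Information Theory}, vol.~59, no.~7, pp.~4374--4388, 2013.

\bibitem{moonhero} K.~R. Moon and A.~O. Hero III, ``Ensemble estimation of multivariate $f$-divergence,'' in \emph{IEEE International Symposium on Information Theory}, 2014, pp.~356--360.

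\bibitem{schucany} W.~R. Schucany, H.~L. Gray, and D.~B. Owen, ``On bias reduction in estimation,'' \emph{Journal of the American Statistical Association}, vol.~66, pp.~524--533, 1971.

\bibitem{delattre} S.~Delattre and N.~Fournier, ``On the Kozachenko--Leonenko entropy estimator,'' \emph{Journal of Statistical Planning and Inference}, vol.~185, 2017; arXiv:1602.07440.

\bibitem{moonMI} K.~R. Moon, K.~Sricharan, and A.~O. Hero III, ``Ensemble estimation of generalized mutual information with applications to genomics,'' arXiv:1701.08083.

\bibitem{moonknn} K.~R. Moon, K.~Sricharan, and A.~O. Hero III, ``Ensemble estimation of distributional functionals via $k$-nearest neighbors,'' arXiv:1707.03083, 2017.

\bibitem{delyon} B.~Delyon and F.~Portier, ``Integral approximation by kernel smoothing,'' \emph{Bernoulli}, vol.~22, 2016; arXiv:1409.0733.

\bibitem{brosse} N.~Brosse and A.~S. Dalalyan, ``Boundary-layer asymptotics for Gaussian-smoothed singular measures,'' arXiv:2607.04514, 2026.

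\bibitem{rudin} W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\bibitem{efron} B.~Efron and C.~Stein, ``The jackknife estimate of variance,'' \emph{Annals of Statistics}, vol.~9, pp.~586--596, 1981.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\end{thebibliography}
\end{document}
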